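# Barrier Smoothing for Degenerate Bilevel Programs: A Sharp Rank Condition and Convergence to Clarke Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier smoothing turns a bilevel program with lower level inequality constraints into a sequence of smooth problems. Xu, Dai, Liu and Wang showed that the resulting accumulation points are C-stationary if the lower level satisfies the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition. Their C-stationarity uses a surrogate for the Clarke Jacobian of the solution mapping, and it can hold where the reduced objective is linear with nonzero slope. This paper weakens the hypothesis and strengthens the conclusion. We replace LICQ by the Mangasarian–Fromovitz condition and a rank condition weaker than the constant rank constraint qualification. Whenever this rank condition fails, convergence to C-stationary points fails for a smooth one-parameter perturbation of the problem. We then show that averaging barrier solutions at $N$ points of a fixed curve gives consistency with the Clarke Jacobian itself, however slowly $N$ grows. This leads to a deterministic algorithm with inexact lower level solves whose accumulation points are both C-stationary and Clarke critical.

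## 1 Introduction

In a bilevel program, a leader chooses a variable $x$ and a follower responds by solving a problem that depends on $x$. When the follower has inequality constraints, the response is usually nonsmooth. The active constraints can also become linearly dependent, for instance when two capacity limits coincide.

We consider
$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad H(x,y)=0,\quad y\in S(x),\tag{BP}$$
where $S(x)$ is the solution set of
$$\min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0.\tag{$\mathrm P_x$}$$
Here $x\in\mathbb R^d$, $y\in\mathbb R^l$, and $G,H,g$ have $p,q,m$ components. The functions $F,G,H,f,g,\nabla_yf,\nabla_yg$ are continuously differentiable. Given a locally unique local solution $y(x)$ of $(\mathrm P_x)$, the reduced problem is
$$\min_x\ F(x,y(x))\quad\text{s.t.}\quad G(x,y(x))\le0,\quad H(x,y(x))=0.\tag{SP}$$
It agrees locally with (BP) when $(\mathrm P_x)$ is convex.

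### 1.1 Existing Solution Methods

Facchinei, Jiang and Qi [8] smoothed $y(\cdot)$ by perturbing the complementarity conditions. Xu, Dai, Liu and Wang [17] combined barrier smoothing with an augmented Lagrangian in their algorithm EBSA. Their main result [17, Theorems 4.5 and 4.6] assumes LICQ, the strong second-order sufficient condition (SSOSC), Lipschitz second derivatives and bounded inverse KKT matrices. It states that accumulation points are C-stationary if the upper level multipliers are bounded or an upper level constraint qualification holds. A further condition on the iterates gives what is called B-stationarity there.

Jiang et al. [9] proved convergence of barrier hypergradients under LICQ at points of strict complementarity. For definable data, Schechtman [14] showed that the gradient limits of a uniformly Lipschitz smoothing form a conservative field, which may be larger than the Clarke subdifferential. For convex lower levels, Bai, Zeng and Zhang [2] obtained C- and M-stationary points of the KKT reformulation by gap-function penalties, assuming MPCC-MFCQ.

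Other methods address the Clarke subdifferential of the reduced objective directly. Dempe's bundle method [6] uses constant rank and an additional nondegeneracy assumption, and the method of Xu and Zhu [18] uses LICQ. Solla and Royset [16] apply gradient sampling to convex analytic lower levels. Their regularity condition makes the primal-dual solution unique and Lipschitz stable, and they also give a weaker conclusion under a different hypothesis. Mollifiers and randomized smoothing [5, 7] apply to any Lipschitz response, but require $d$-dimensional integration or random sampling.

### 1.2 Research Motivation and Contributions

The theorem of [17] has two limitations.

(i) *Linear independence.* Its proof inverts the primal-dual KKT matrix, which can become singular in the limit without LICQ.

(ii) *Spurious limits.* Even under LICQ, local minimizers of the smoothed problems can converge to a C-stationary point of a problem with $F(x,y(x))\equiv x$ (Example 5.2).

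This paper addresses both.

(i) *A sharp hypothesis.* Theorem 3.1 proves gradient consistency under the Mangasarian–Fromovitz constraint qualification (MFCQ), SSOSC, and constant rank of those constraint sets that contain the support of a multiplier. Theorem 3.2 shows that no weaker rank hypothesis suffices for all smooth perturbations of the lower level.

(ii) *Consistency with the Clarke Jacobian.* Theorem 3.3 shows that the Jacobian of an average of $N$ shifted barrier solutions is asymptotically within $O(1/N)$ of the Clarke Jacobian. This order is attained.

(iii) *A stronger convergence theorem.* Theorem 4.2 gives the conclusions of [17] without LICQ, together with Clarke criticality for the same multipliers.

Section 2 introduces the assumptions and stationarity concepts. Section 3 studies the smoothing functions, and Section 4 the algorithm. Examples and conclusions follow in Sections 5 and 6.

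We write $w=(x,y)$, $\mathcal L=f+u^\top g$, and
$$A=\nabla_yg,\qquad B=\nabla_xg,\qquad Q=\nabla^2_{yy}\mathcal L,\qquad P=\nabla_x(\nabla_y\mathcal L)\in\mathbb R^{l\times d}.$$
The rows of $A$ and $B$ are $a_i^\top$ and $B_i$, and an index set as a subscript selects rows. For a locally Lipschitz mapping, $\partial_B$ is the set of limits of its Jacobians and $\partial_C=\operatorname{co}\partial_B$. The letter $C$ denotes constants that may change from line to line.

## 2 Preliminaries

### 2.1 The lower level problem and its barrier approximation

Fix $\bar w=(\bar x,\bar y)$. Let $I=\{i:g_i(\bar w)=0\}$, let $\Lambda$ be the set of KKT multipliers of $(\mathrm P_{\bar x})$ at $\bar y$, and put $I^+(u)=\{i:u_i>0\}$. We call $K\subseteq I$ *independent* if the vectors $a_i(\bar w)$, $i\in K$, are linearly independent. A *basis* of $J\subseteq I$ is a maximal independent subset of $J$.

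**Assumption 2.1.** The point $\bar y$ is a KKT point of $(\mathrm P_{\bar x})$, and some $h$ satisfies $A_I(\bar w)h<0$ (MFCQ). For every $u\in\Lambda$, the matrix $Q(\bar w,u)$ is positive definite on $\ker A_{I^+(u)}(\bar w)$ (SSOSC).

**Assumption 2.2.** If $I^+(u)\subseteq J\subseteq I$ for some $u\in\Lambda$, then $\operatorname{rank}A_J(w)$ is constant near $\bar w$.

LICQ and SSOSC imply both assumptions. The constant rank constraint qualification (CRCQ) requires constant rank for all $J\subseteq I$ and is strictly stronger than Assumption 2.2 (Example 5.1). By Finsler's lemma, SSOSC gives for each $u\in\Lambda$ a number $\tau>0$ such that
$$Q+\tau A_{I^+(u)}^\top A_{I^+(u)}\succ0\quad\text{at }(\bar w,u).\tag{2.1}$$

The smoothing function of [17] is defined by the system
$$\nabla_y\mathcal L(x,y,s)=0,\qquad s\ge0,\qquad g(x,y)\le0,\qquad s_ig_i(x,y)=-r\quad(1\le i\le m).\tag{2.2}$$
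We allow inexact solutions. For $r>0$, an *$(r,\gamma)$-point at $x$* is a triple $(y,s,z)$ with
$$s,z>0,\qquad s_iz_i=r,\qquad\|\nabla_y\mathcal L(x,y,s)\|\le\gamma,\qquad\|g(x,y)+z\|\le\gamma .$$
Its Jacobian estimate, evaluated at $(x,y,s)$, is
$$V=-(Q+A^\top\Omega A)^{-1}(P+A^\top\Omega B),\qquad\Omega=\operatorname{diag}(s_i/z_i).\tag{2.3}$$
A sequence of $(r_k,\gamma_k)$-points $(y_k,s^k,z^k)$ at $x_k$ is *admissible* if $w_k=(x_k,y_k)\to\bar w$ and $r_k,\gamma_k\to0$.

**Lemma 2.1.** *Let Assumption 2.1 hold.*

*(a) Along an admissible sequence, $\{s^k\}$ is bounded, its cluster points lie in $\Lambda$, and $Q+A^\top\Omega A\succ0$ for large $k$.*

*(b) There is a closed ball $Y$ centered at $\bar y$ such that, for $x$ near $\bar x$ and small $r\ge0$, exactly one $y=y_r(x)\in Y$ solves (2.2) for some $s$. This point is continuous in $(x,r)$, and $y(x):=y_0(x)$ satisfies $\|y_r(x)-y(x)\|\le C\sqrt r$. For $r>0$, the mapping $y_r$ is $C^1$ with Jacobian (2.3).*

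The case $r=0$ is due to Kojima [10].

**Proof.** (a) For $i\notin I$ we have $s^k_i=r_k/z^k_i\to0$. Multiplying $\nabla_y\mathcal L\to0$ by the MFCQ direction bounds the other components, and any limit $u$ lies in $\Lambda$. For $i\in I^+(u)$, the ratio $s_i^k/z_i^k=(s_i^k)^2/r_k$ tends to infinity, so (2.1) gives positive definiteness. The argument for the multipliers also applies to solutions of (2.2) with $r=0$.

(b) We claim that solutions $(y,s)$ and $(y',s')$ of (2.2), for the same $x$ and parameters $r,r'$, satisfy
$$\|y'-y\|\le C\,|\sqrt{r'}-\sqrt r|\tag{2.4}$$
when $x$ is near $\bar x$, $y$ and $y'$ are near $\bar y$, and $r,r'$ are small.

Otherwise there is a sequence of such pairs, with $(x,y,y',r,r')\to(\bar x,\bar y,\bar y,0,0)$, for which $h=y'-y\ne0$ and $\sqrt{r'}-\sqrt r=o(\|h\|)$. We may assume that $h/\|h\|\to e$, that $s$ and $s'$ converge, and hence that $(s+s')/2\to u\in\Lambda$. Put $z=-g(x,y)$, $z'=-g(x,y')$ and $\eta_i=\sqrt{s_iz_i'}-\sqrt{s_i'z_i}$. Adding the Taylor expansions of $\mathcal L(x,y',s)$ about $y$ and of $\mathcal L(x,y,s')$ about $y'$ gives
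$$h^\top Q(\bar w,u)h+o(\|h\|^2)=(s-s')^\top(z-z')=m(\sqrt{r'}-\sqrt r)^2-\|\eta\|^2 .$$
Thus $e^\top Q(\bar w,u)e\le0$ and $\eta=O(\|h\|)$. Moreover,
$$\big(\sqrt{s_i}+\sqrt{s_i'}\big)\big(\sqrt{z_i'}-\sqrt{z_i}\big)=\eta_i+\sqrt{r'}-\sqrt r=O(\|h\|).$$
For $i\in I^+(u)$, the first factor stays away from zero and $z_i,z_i'\to0$. Hence $z_i'-z_i=o(\|h\|)$, that is, $a_i(\bar w)^\top e=0$. This contradicts SSOSC. So (2.4) holds, which gives uniqueness and the error bound.

For existence, use SSOSC to shrink $Y$ until $\bar y$ is the unique minimizer of $(\mathrm P_{\bar x})$ on $Y$. By MFCQ, strictly feasible points exist arbitrarily near $\bar y$. Thus $f-r\sum_i\ln(-g_i)$ attains its minimum on $\{y\in Y:g(x,y)<0\}$ for $x$ near $\bar x$. The function $-\sum_i\ln(-g_i)$ is uniformly bounded below on this set. Comparison with the strictly feasible points therefore shows that the minimizers tend to $\bar y$ as $(x,r)\to(\bar x,0)$. They are then interior to $Y$ and solve (2.2).

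Since the multipliers are bounded, limits of solutions are solutions. This gives existence for $r=0$ and, with uniqueness, continuity. The last assertion follows from (a) and the implicit function theorem. ∎

We also use the perturbed problem
$$\min_y\ f(x,y)-v^\top y\quad\text{s.t.}\quad g(x,y)\le b,\tag{$\mathrm P_\zeta$}$$
with parameter $\zeta=(x,v,b)$. It inherits each of Assumptions 2.1 and 2.2 at $\bar\zeta=(\bar x,0,0)$. Its solutions are written $y_r(\zeta)$ and $y(\zeta)$. An $(r,\gamma)$-point solves the barrier system of $(\mathrm P_\zeta)$ exactly for $v=\nabla_y\mathcal L(x,y,s)$ and $b=g(x,y)+z$.

### 2.2 Stationarity concepts

Let $u\in\Lambda$. Call $\omega\in[0,\infty]^m$ *compatible* with $u$ if $\omega_i=\infty$ on $I^+(u)$ and $\omega_i=0$ outside $I$. Put $E=\{i:\omega_i=\infty\}$. For a basis $K$ of $E$, let $V(u,\omega,K)$ be the $V$-part of the solution $(V,U)$ of
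$$QV+P+\sum_{i\notin E}\omega_ia_i(a_i^\top V+B_i)+A_K^\top U=0,\qquad A_KV+B_K=0,\tag{2.5}$$
with data evaluated at $(\bar w,u)$. This system is nonsingular by SSOSC. Define
$$M(\bar x)=\bigcup_{u\in\Lambda,\ \omega\text{ compatible with }u}\operatorname{co}\{V(u,\omega,K):K\text{ is a basis of }E\}.$$
Define $M^B(\bar x)$ in the same way, using only $\omega\in\{0,\infty\}^m$. Under LICQ, $u$ is unique and $K=E$. The substitution $W=\operatorname{diag}(1/(1+\omega_i))$ then shows that these are exactly the sets $M_y(\bar x)$ and $M_y^B(\bar x)$ of [17].

**Definition 2.1.** Let $\bar x$ be feasible for (SP), let $\lambda\ge0$ satisfy $\lambda^\top G(\bar w)=0$, and put $L=F+\lambda^\top G+\mu^\top H$. Consider the equation
$$\nabla_xL(\bar w,\lambda,\mu)+V^\top\nabla_yL(\bar w,\lambda,\mu)=0.\tag{2.6}$$
Following [17], $\bar x$ is *C-stationary* if (2.6) holds for some $V\in M(\bar x)$, and *B-stationary* if it holds for some $V\in M^B(\bar x)$. If $y(\cdot)$ is Lipschitz near $\bar x$ and (2.6) holds for some $V\in\partial_Cy(\bar x)$, we call $\bar x$ *Clarke critical*.

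By [4, Theorem 2.6.6], Clarke criticality is equivalent to $0\in\partial_C[L(\cdot,y(\cdot),\lambda,\mu)](\bar x)$. It depends only on the mapping $y(\cdot)$ and the upper level data. B-stationarity in the sense of [17] should not be confused with the absence of descent directions.

**Remark 2.1.** C-stationarity as defined here implies the usual C-stationarity of the KKT reformulation [2, Definition 2.13]. Put $\tilde Q=Q+\sum_{i\notin E}\omega_ia_ia_i^\top$. Let $h\in\ker A_E$ be the unique vector with $\tilde Qh+\nabla_yL\in\operatorname{range}A_E^\top$, and write the latter vector as $-A_K^\top\eta^K$ for each basis $K$. Define $\eta_E$ by extending the $\eta^K$ by zero and averaging them with the weights that define $V$. For $i\notin E$, put $\eta_i=\omega_ia_i^\top h$. Then (2.5) and (2.6) give
$$\nabla_xL+P^\top h+B^\top\eta=0,\qquad\nabla_yL+Qh+A^\top\eta=0,\qquad\eta_i\,a_i^\top h\ge0,$$
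with $\eta_i=0$ outside $I$ and $a_i^\top h=0$ on $I^+(u)$.

The upper level constraint qualification is that of [17], stated with the present set $M(\bar x)$.

**Assumption 2.3.** There are no $V\in M(\bar x)$ and $(\lambda,\mu)\ne0$ such that, at $\bar w$,
$$\lambda\ge0,\qquad\lambda^\top G+\mu^\top H\ge0,\qquad(\nabla_xG+\nabla_yG\,V)^\top\lambda+(\nabla_xH+\nabla_yH\,V)^\top\mu=0 .$$

## 3 Smoothing approximations without linear independence

### 3.1 Smooth pieces of the solution mapping

For independent $K$, put $J(K)=\{j\in I:a_j(\bar w)\in\operatorname{range}A_K(\bar w)^\top\}$. Let $\mathcal K$ be the family of independent sets $K$ with $I^+(u)\subseteq J(K)$ for some $u\in\Lambda$. Assumption 2.2, applied to $J(K)$, gives
$$a_j(w)\in\operatorname{range}A_K(w)^\top\qquad(K\in\mathcal K,\ j\in J(K),\ w\text{ near }\bar w).\tag{3.1}$$
The next lemma adapts the argument of Ralph and Dempe [13], who assume CRCQ.

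**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold. There are $C^1$ mappings $y^K$, $K\in\mathcal K$, defined near $\bar x$, with the following properties.*

*(a) For $w=(x,y)$ near $\bar w$,*
$$\|y-y^K(x)\|\le C\big(\|g_K(w)\|+\operatorname{dist}(\nabla_yf(w),\operatorname{range}A_K(w)^\top)\big).$$

*(b) For every $u\in\Lambda$ with $I^+(u)\subseteq J(K)$, the matrix $V^K:=\nabla y^K(\bar x)$ is the $V$-part of the unique solution of $QV+P+A_K^\top U=0$, $A_KV+B_K=0$ at $(\bar w,u)$.*

*(c) For every $x$ near $\bar x$, there is $K\in\mathcal K$ with $y(x)=y^K(x)$ and $V^K\in\partial_By(\bar x)$. The mapping $y(\cdot)$ is Lipschitz near $\bar x$.*

**Proof.** Fix $u$ as in (b) and put
$$\Psi(x,y,\eta)=\big(\nabla_y\mathcal L(w,u)+A_K(w)^\top\eta,\ g_K(w)\big).$$
This mapping vanishes at $(\bar x,\bar y,0)$, where its Jacobian in $(y,\eta)$ is nonsingular by SSOSC. The inverse function theorem gives a $C^1$ solution of $\Psi=0$ with $y$-part $y^K(x)$, and the local bound $\|y-y^K(x)\|\le C\|\Psi(x,y,\eta)\|$.

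Choose $\eta$ to minimize the norm of the first block of $\Psi$. Then $\eta\to0$ as $w\to\bar w$, and by (3.1) the minimum equals the distance in (a). This proves (a), which also shows that $y^K$ does not depend on $u$. Differentiating $\Psi=0$ gives (b).

For (c), let $x_k\to\bar x$. Along a subsequence, the active set $J\subseteq I$ at $(x_k,y(x_k))$ is constant and the multipliers converge to some $u\in\Lambda$ with $I^+(u)\subseteq J$. A basis $K$ of $J$ belongs to $\mathcal K$, and by (3.1) the right side of (a) vanishes at $(x_k,y(x_k))$ for large $k$. Hence the relatively closed sets $X_K=\{x:y(x)=y^K(x)\}$ cover an open ball around $\bar x$.

There are finitely many of these sets, so the closures of their interiors also cover the ball. Near $\bar x$, only the $K$ with $\bar x\in\operatorname{cl}\operatorname{int}X_K$ are needed, and these satisfy $V^K\in\partial_By(\bar x)$. Finally, a continuous selection of finitely many $C^1$ mappings is locally Lipschitz [15, Section 4.1]. ∎

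Applying Lemmas 2.1(b) and 3.1(c) to $(\mathrm P_\zeta)$ shows that every admissible sequence satisfies
$$\|y_k-y(x_k)\|=O(\sqrt{r_k}+\gamma_k).\tag{3.2}$$

### 3.2 Gradient consistency

A weighted least squares solution is a convex combination of basic solutions [3]. Pfrommer et al. [12] gave an analogous formula for barrier Jacobians of quadratic programs with a fixed constraint matrix. We use the same kind of determinant expansion. The new steps are to control constraint sets that lose rank in the limit, and to identify the pieces that keep a positive weight.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Along every admissible sequence, the matrices $V_k$ in (2.3) are bounded. Along a subsequence they converge to a matrix $V$ with the following properties.*

*(a) $V\in M(\bar x)$. If no ratio $s_i^k/z_i^k$ has a cluster point in $(0,\infty)$, then $V\in M^B(\bar x)$.*

*(b) $V$ is a convex combination of matrices $V^K$, $K\in\mathcal K$, each of which satisfies*
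$$\|y^K(x_k)-y(x_k)\|=O(\sqrt{r_k}+\gamma_k)\quad\text{along the subsequence.}$$

**Proof.** Subsequences of admissible sequences are admissible, so boundedness follows from the second assertion. We pass to subsequences freely.

Assume $s^k\to u\in\Lambda$ and $\omega_i^k:=s_i^k/z_i^k\to\omega_i\in[0,\infty]$. Since $\omega_i^k=(s_i^k)^2/r_k=r_k/(z_i^k)^2$, the vector $\omega$ is compatible with $u$. Write $I^+=I^+(u)$ and $E=\{i:\omega_i=\infty\}$. Steps (i)–(iii) below apply to both $T=E$ and $T=I$.

(i) *Expansion.* Take $\tau$ from (2.1). Put $\nu_i=\omega_i^k-\tau$ on $I^+$, $\nu_i=\omega_i^k$ on $T\setminus I^+$, and $\nu_i=0$ outside $T$. For large $k$, $\nu_i>0$ on $T$. The matrices
$$\tilde Q=Q+A^\top(\Omega-\operatorname{diag}\nu)A,\qquad\tilde P=P+A^\top(\Omega-\operatorname{diag}\nu)B,$$
evaluated at $(w_k,s^k)$, converge, and the limit of $\tilde Q$ is positive definite. The matrix $V_k$ solves
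$$\tilde QV+\tilde P+A_T^\top U=0,\qquad U_i-\nu_i(a_i^\top V+B_i)=0\quad(i\in T).\tag{3.3}$$

For $K\subseteq T$, let $\Sigma_K$ be the system obtained by replacing the last equations with $-(a_i^\top V+B_i)=0$ for $i\in K$ and $U_i=0$ for $i\in T\setminus K$. Its determinant is
$$\Delta_K=\det\tilde Q\,\det(A_K\tilde Q^{-1}A_K^\top)\ge0,\qquad\Delta_\emptyset=\det\tilde Q>0 .$$
Let $\Gamma_K\in\mathbb R^{l\times d}$ collect the numerators in Cramer's rule for the entries of $V$ in $\Sigma_K$. Both $\Delta_K$ and $\Gamma_K$ converge. Since determinants are linear in each row, Cramer's rule for (3.3) gives
$$V_k=\frac1Z\sum_{K\subseteq T}\nu^K\Gamma_K,\qquad Z=\sum_{K\subseteq T}\nu^K\Delta_K,\qquad\nu^K=\prod_{i\in K}\nu_i.\tag{3.4}$$
If $K$ is independent, then $\lim\Delta_K>0$, so $\nu^K=O(Z)$.

(ii) *Dependent sets are negligible.* In $\Sigma_K$, the column belonging to $U_i$, $i\in K$, is $a_i$ followed by zeros. These columns occur in $\Delta_K$ and in every entry of $\Gamma_K$. Hence both vanish whenever the rows of $A_K$ are dependent.

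Let $K$ be dependent at $\bar w$, so that $\Delta_K\to0$ and $\Gamma_K\to0$. If the rows of $A_K(w_k)$ are dependent, $K$ contributes nothing to (3.4). Otherwise let $K'$ be a basis of $I^+\cup K$. Assumption 2.2 gives
$$|K'|=\operatorname{rank}A_{I^+\cup K}(w_k)\ge|K|.$$
Every $\nu_i$ is $O(1/r_k)$, while $1/\nu_i=O(r_k)$ for $i\in K'\setminus K\subseteq I^+$. Therefore
$$\nu^K/\nu^{K'}=O\big(r_k^{|K'|-|K|}\big)=O(1).$$
Thus $\nu^K=O(Z)$, and both $\nu^K\Gamma_K/Z$ and $\nu^K\Delta_K/Z$ tend to zero. It follows that
$$V_k\to V=\sum_{K\subseteq T\text{ independent}}\pi_K\bar V_K,\qquad\pi_K=\lim\frac{\nu^K\Delta_K}Z\ge0,\qquad\sum\pi_K=1,$$
where $\bar V_K$ solves the limit of $\Sigma_K$.

(iii) *Sets with positive weight.* If $\pi_K>0$, then $\nu^{K'}=O(\nu^K)$ for every independent $K'\subseteq T$. Taking $K'=K\setminus\{i\}$ and $K'=K\cup\{j\}$ gives
$$1/\omega_i^k=O(1)\quad(i\in K),\qquad\omega_j^k=O(1)\quad(j\in T\setminus J(K)).\tag{3.5}$$
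In particular $I^+\subseteq E\subseteq J(K)$, so $K\in\mathcal K$. In the limit of $\Sigma_K$, the term $\tau A_{I^+}^\top(A_{I^+}V+B_{I^+})$ can therefore be absorbed into $A_K^\top U$.

(iv) *Conclusion.* For $T=E$, every $K$ with $\pi_K>0$ is a basis of $E$, and $\bar V_K=V(u,\omega,K)$. This proves (a).

For $T=I$ and $\pi_K>0$, Lemma 3.1(b) gives $\bar V_K=V^K$. By (3.5), and because $\omega_j=0$ outside $I$,
$$z_i^k=\sqrt{r_k/\omega_i^k}=O(\sqrt{r_k})\quad(i\in K),\qquad s_j^k=\sqrt{r_k\omega_j^k}=O(\sqrt{r_k})\quad(j\notin J(K)).$$
In view of (3.1), the right side of Lemma 3.1(a) at $w_k$ is $O(\sqrt{r_k}+\gamma_k)$. Combining this with (3.2) proves (b). ∎

### 3.3 Sharpness of the rank condition

Let $\zeta(t)$ be a smooth curve with $\zeta(0)=\bar\zeta$. The lower level problem $(\mathrm P_{\zeta(t)})$, with upper level variable $t$, inherits Assumptions 2.1 and 2.2. So, for any smooth objective, Theorem 3.1 shows that $t=0$ is C-stationary whenever it is a limit of stationary points of the smoothed problems as $r\to0$. The converse also holds.

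**Theorem 3.2.** *Suppose Assumption 2.1 holds and Assumption 2.2 fails. There are a $C^\infty$ curve with $\zeta(0)=\bar\zeta$ and a unit vector $e$ with the following property. For the bilevel program with lower level $(\mathrm P_{\zeta(t)})$, objective $t-e^\top y$ and no upper level constraints, local minimizers of the smoothed problems converge to $0$ along some sequence $r_k\to0$. Yet $0$ is not C-stationary, and the reduced objective has derivative $1$ there.*

**Proof.** There are $u\in\Lambda$, a set $J$ with $I^+(u)\subseteq J\subseteq I$, and points $w_k=(x_k,y_k)\to\bar w$ with $\operatorname{rank}A_J(w_k)>\operatorname{rank}A_J(\bar w)$. By Carathéodory's theorem, we may take $I^+(u)$ independent. Extend it to a basis of $J$ and add one suitable index of $J$. Along a subsequence, this gives a set $K\supseteq I^+(u)$ whose rows are independent at $w_k$ and dependent at $\bar w$. Choose a unit vector $\beta$ supported on $K$ with $A(\bar w)^\top\beta=0$.

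Obtain $u^k$ from $u$ by adding $1/k$ to the components in $K$. Define $\zeta_k=(x_k,v_k,b_k)$ by
$$v_k=\nabla_y\mathcal L(w_k,u^k),\qquad(b_k)_i=\begin{cases}g_i(w_k),&i\in K,\\ g_i(w_k)+1/k,&i\in I\setminus K,\\0,&i\notin I.\end{cases}$$
Then $\zeta_k\to\bar\zeta$. For large $k$, $y_k$ is a KKT point of $(\mathrm P_{\zeta_k})$ with active set $K$. It satisfies LICQ, strict complementarity and, by (2.1), second-order sufficiency. By the implicit function theorem and Lemma 2.1(b), $y(\zeta)$ is $C^1$ near $\zeta_k$ and satisfies $g_K(x,y(\zeta))=b_K$ there.

The derivative $h_k$ of $y(\zeta)$ at $\zeta_k$ in the direction $(0,0,\beta)$ thus satisfies $(A(w_k)^\top\beta)^\top h_k=1$. Hence $\|h_k\|\to\infty$. Put
$$\dot\zeta_k=(0,0,2\beta/\|h_k\|),\qquad\epsilon_k=\|\zeta_k-\bar\zeta\|+\|\dot\zeta_k\|\to0 .$$
Let $t_k=4^{-k}$. After thinning and reindexing the other sequences, we have $h_k/\|h_k\|\to e$, $\epsilon_k\le t_k^k$, and $\|y(\zeta)-\bar y\|\le t_k^2$ whenever $\|\zeta-\bar\zeta\|\le\epsilon_k$.

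Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, supported in $(1/2,2)$ and equal to $1$ near $1$. Define
$$\zeta(t)=\bar\zeta+\sum_k\chi(t/t_k)\big(\zeta_k-\bar\zeta+(t-t_k)\dot\zeta_k\big).$$
The terms have disjoint supports, and the $n$th derivative of the $k$th term is $O(t_k^{k-n})$. Hence $\zeta$ is $C^\infty$ and all its derivatives vanish at $0$. The new problem has $P=0$ and $B=0$ at $t=0$. So $M(0)=\{0\}$, and $0$ is not C-stationary.

Let $\varphi(t)=t-e^\top y(\zeta(t))$. Since $\|y(\zeta(t))-\bar y\|\le4t^2$, we have $\varphi'(0)=1$. Also
$$\varphi'(t_k)=1-2e^\top h_k/\|h_k\|\to-1,\qquad\varphi(2t_k)-\varphi(t_k)\ge t_k-t_k^2>0 .$$
For large $k$, the minimum of $\varphi$ on $[t_k,2t_k]$ is therefore below both endpoint values. By Lemma 2.1(b), the same holds for the smoothed objective with some $r_k\in(0,1/k)$. That objective has a local minimizer in $(t_k,2t_k)$. ∎

### 3.4 Averaged smoothing and the Clarke Jacobian

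The limit in Theorem 3.1 can lie outside $\partial_Cy(\bar x)$. By part (b), this happens only where two pieces with different Jacobians nearly agree. After rescaling, such points lie near finitely many hyperplanes. The moment curve
$$\xi(t)=(t,t^2,\dots,t^d)$$
meets each hyperplane at most $d$ times, so most points on it avoid them.

An *averaged evaluation* at $x$ with parameters $(r,\gamma,\delta,N)$ computes $(r,\gamma)$-points at $x+\delta\xi(j/N)$ for $j=1,\dots,N$. Denote their primal parts by $y^{(j)}$ and their matrices (2.3) by $V^{(j)}$. The evaluation returns
$$\hat y=\frac1N\sum_{j=1}^Ny^{(j)},\qquad\hat V=\frac1N\sum_{j=1}^NV^{(j)}.$$
For $\gamma=0$, these are the value and Jacobian of the $C^1$ mapping $x\mapsto N^{-1}\sum_jy_r(x+\delta\xi(j/N))$.

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, and let $D$ be the diameter of $\{V^K:K\in\mathcal K\}$. Consider averaged evaluations at $x_k\to\bar x$ such that*
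$$\max_j\|y_k^{(j)}-\bar y\|\to0,\qquad\delta_k\to0,\qquad\sqrt{r_k}+\gamma_k=o(\delta_k).$$
*Then*
$$\operatorname{dist}\big(\hat V_k,\partial_Cy(\bar x)\big)\le\frac{d\,|\mathcal K|^2D}{N_k}+o(1).$$

**Proof.** It suffices to prove the estimate along a further subsequence of an arbitrary subsequence.

For each pair $K,K'\in\mathcal K$ with $V^K\ne V^{K'}$, choose a component $\psi$ of $y^K-y^{K'}$ with $\nabla\psi(\bar x)\ne0$. We may assume $\psi(x_k)/\delta_k\to c_\psi\in[-\infty,\infty]$. Since $\psi$ is $C^1$, whenever $t_k\to t$ in $[0,1]$ we have
$$\frac{\psi(x_k+\delta_k\xi(t_k))}{\delta_k}\to c_\psi+\nabla\psi(\bar x)^\top\xi(t).\tag{3.6}$$
The right side is either infinite or a nonconstant polynomial in $t$ of degree at most $d$. Let $\Theta$ be the set of all zeros of these polynomials. Then $|\Theta|\le d|\mathcal K|^2$.

Fix $\epsilon>0$, and call $j$ *good* if $\operatorname{dist}(j/N_k,\Theta)\ge\epsilon$. We claim that $\operatorname{dist}(V_k^{(j)},\partial_By(\bar x))\to0$ uniformly over good $j$.

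Otherwise there are good $j_k$ for which this distance stays away from zero along a subsequence. We may assume $j_k/N_k\to t\notin\Theta$. The points computed at $x_k'=x_k+\delta_k\xi(j_k/N_k)$ form an admissible sequence. By Lemma 3.1(c), we may assume that $y(x_k')=y^{K'}(x_k')$ for a fixed $K'$ with $V^{K'}\in\partial_By(\bar x)$. By Theorem 3.1(b), a subsequence of $V_k^{(j_k)}$ converges to a convex combination of matrices $V^K$ with
$$y^K(x_k')-y^{K'}(x_k')=o(\delta_k).$$
Since $t\notin\Theta$, (3.6) forces $V^K=V^{K'}$ for all these $K$. The limit is then $V^{K'}$, a contradiction.

At most $|\Theta|(2\epsilon N_k+1)$ indices are not good. Theorem 3.1(b) and Lemma 3.1(c) also give $\max_j\operatorname{dist}(V_k^{(j)},\partial_Cy(\bar x))\le D+o(1)$. The distance to a convex set is a convex function, so
$$\operatorname{dist}(\hat V_k,\partial_Cy(\bar x))\le D|\Theta|(2\epsilon+1/N_k)+o(1).$$
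As $\epsilon$ is arbitrary, the theorem follows. ∎

## 4 Averaged barrier-smoothing algorithm

As in [1, 17], the upper level constraints are treated by a safeguarded augmented Lagrangian. Given $(\bar\lambda^k,\bar\mu^k)$ and $c_k>0$, put
$$\lambda_k(w)=\max\{0,\bar\lambda^k+c_kG(w)\},\qquad\mu_k(w)=\bar\mu^k+c_kH(w),$$
$$\theta_k(w)=F(w)+\frac{\|\lambda_k(w)\|^2+\|\mu_k(w)\|^2}{2c_k}.$$
Then $\nabla\theta_k(w)=\nabla_wL(w,\lambda_k(w),\mu_k(w))$.

A *plain evaluation* at $x$ returns $(y,V)$ from a single $(r,\gamma)$-point. Each run of the following procedure uses either plain or averaged evaluations throughout.

**Descent procedure** (from a point $x$, with $\alpha=1$ initially).

- (D1) Evaluate $(y,V)$ at $x$ with $\gamma=r\alpha^2$.
- (D2) Put $h=\nabla_x\theta_k(x,y)+V^\top\nabla_y\theta_k(x,y)$. If $\|h\|\le\varepsilon_k$, return $(x,y,V)$.
- (D3) Evaluate $(y^+,V^+)$ at $x^+=x-\alpha h/\|h\|$ with the same $\gamma$. If $\theta_k(x^+,y^+)\le\theta_k(x,y)-\alpha\varepsilon_k/2$, replace $(x,y,V)$ by $(x^+,y^+,V^+)$ and go to (D2). Otherwise halve $\alpha$ and go to (D1).

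**Algorithm 4.1.**

1. Choose an initial point, $r\in(0,1)$, $c_1\ge1$, positive tolerances $\varepsilon_k\to0$, and positive integers $N(r)$ with $N(r)\to\infty$ as $r\to0$. Choose a compact box $\mathcal B\subset\mathbb R^p_+\times\mathbb R^q$ and $(\bar\lambda^1,\bar\mu^1)\in\mathcal B$. Set $k=1$.
2. Halve $r$, and set $\delta=r^{1/3}$ and $N=N(r)$. Run the plain descent from the current point to obtain $(x_k,y_k,V_k)$.
3. Run the averaged descent from $x_k$ to obtain $(\hat x_k,\hat y_k,\hat V_k)$, with underlying points $y_k^{(j)}$. Make $\hat x_k$ the current point. Return to Step 2 unless
$$\|\hat x_k-x_k\|+\max_j\|y_k^{(j)}-y_k\|\le\varepsilon_k/c_k.\tag{4.1}$$
4. With $w_k=(x_k,y_k)$, set $\lambda^k=\lambda_k(w_k)$, $\mu^k=\mu_k(w_k)$ and
$$\sigma_k=\|H(w_k)\|+\|\min\{\lambda^k,-G(w_k)\}\|.$$
Set $c_{k+1}=c_k$ if $\sigma_k\le\varepsilon_k$, and $c_{k+1}=2c_k$ otherwise. Let $(\bar\lambda^{k+1},\bar\mu^{k+1})$ be the projection of $(\lambda^k,\mu^k)$ onto $\mathcal B$. Increase $k$ by one and go to Step 2.

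We first show that each iteration is finite in a setting where the lower level solution is defined globally. As in [17], the iterates are assumed bounded.

**Theorem 4.1.** *Suppose that, for every $x$, the function $f(x,\cdot)$ is strongly convex, the $g_i(x,\cdot)$ are convex, Slater's condition holds, and Assumption 2.2 holds at $(x,y(x))$. If the pairs $(x,y)$ occurring in (D2) during iteration $k$ stay bounded, then that iteration ends after finitely many evaluations.*

**Proof.** Assumption 2.1 holds at every $(x,y(x))$. The solutions $y_r(\zeta)$ exist and are globally unique whenever $(\mathrm P_\zeta)$ is strictly feasible. Let $X$ be a closed ball containing all points at which the lower level is solved during iteration $k$.

Consider one run of the procedure. Here $r$ is fixed, and $y_r(\zeta)$ is $C^1$ near $X\times\{0\}\times\{0\}$. As $\gamma\to0$, evaluations therefore have errors $O(\gamma)$ in $y$ and $o(1)$ in $V$, uniformly. Hence, in (D3),
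$$\theta_k(x^+,y^+)-\theta_k(x,y)=-\alpha\|h\|+o(\alpha)$$
uniformly as $\alpha\to0$. Since $\|h\|>\varepsilon_k$, the step length is halved only finitely often. After that, every step lowers $\theta_k$ by a fixed amount. Boundedness forces the run to stop.

Now suppose Steps 2 and 3 repeat forever, so that $r$ and $\delta$ decrease geometrically. Apply Lemmas 2.1 and 3.1 and the Jacobian bound of Theorem 3.1 to $(\mathrm P_\zeta)$, using a finite cover of $X$. It follows that $y(\cdot)$ is Lipschitz on $X$ and that, for small $r$, every $(r,\gamma)$-point at $x\in X$ with $\gamma\le r$ satisfies
$$\|y-y_r(x)\|\le C\gamma,\qquad\|y_r(x)-y(x)\|\le C\sqrt r .$$

Within a run, the repeated evaluations in (D1) therefore change $\theta_k(x,y)$ by a total of at most $C\sum_{i\ge0}r4^{-i}=O(r)$. Starting a new run changes it by $O(\delta)$. These changes are summable over all runs. Each accepted step lowers $\theta_k$ by at least $\varepsilon_k/2$ times its length, so the accepted steps have finite total length.

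Over the repetitions we thus have $\|\hat x_k-x_k\|\to0$, and
$$\max_j\|y_k^{(j)}-y_k\|\le C(\|\hat x_k-x_k\|+\delta)\to0 .$$
So (4.1) eventually holds, a contradiction. ∎

The main theorem needs no convexity, and its regularity assumptions concern only the accumulation point in question.

**Theorem 4.2.** *Let Algorithm 4.1 generate an infinite sequence $\{w_k\}$. Let $\bar w$ be an accumulation point at which Assumptions 2.1 and 2.2 hold. Suppose that $\{(\lambda^k,\mu^k)\}$ is bounded or that Assumption 2.3 holds at $\bar w$. Then $\bar x$ is feasible for (SP), and the following hold with one pair of multipliers $(\lambda,\mu)$.*

*(a) $\bar x$ is C-stationary. It is B-stationary if no ratio $s_i^k/z_i^k$, taken from the evaluations returned in Step 2, has a cluster point in $(0,\infty)$.*

*(b) $\bar x$ is Clarke critical.*

**Proof.** Work along a subsequence with $w_k\to\bar w$. The evaluations returned in Step 2 form an admissible sequence. By Theorem 3.1, we may assume $V_k\to V\in M(\bar x)$, with $V\in M^B(\bar x)$ under the extra condition in (a). The test (D2) gives
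$$\nabla_xL(w_k,\lambda^k,\mu^k)+V_k^\top\nabla_yL(w_k,\lambda^k,\mu^k)\to0.\tag{4.2}$$

We show that the multipliers are bounded and $\sigma_k\to0$ along the subsequence. If $\{c_k\}$ is bounded, both facts follow from Step 4.

Suppose $c_k\to\infty$. For large $k$, we have $\lambda_i^k=0$ if $G_i(\bar w)<0$, and $\mu_j^k$ has the sign of $H_j(\bar w)$ if $H_j(\bar w)\ne0$. Thus $(\lambda^k)^\top G(\bar w)+(\mu^k)^\top H(\bar w)\ge0$. If the multipliers were unbounded, dividing this inequality and (4.2) by $\|(\lambda^k,\mu^k)\|$ would produce a limit violating Assumption 2.3. So they are bounded under either hypothesis. Then
$$H(w_k)=\frac{\mu^k-\bar\mu^k}{c_k}\to0,\qquad G(w_k)\le\frac{\lambda^k-\bar\lambda^k}{c_k}\to0,$$
and again $\sigma_k\to0$.

We may therefore assume $(\lambda^k,\mu^k)\to(\lambda,\mu)$. The limit satisfies feasibility and complementarity, and $\bar y=y(\bar x)$ by Lemma 2.1. Passing to the limit in (4.2) proves (a).

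For (b), put $\hat w_k=(\hat x_k,\hat y_k)$. By (4.1), $c_k\|\hat w_k-w_k\|\to0$. Since $G$ and $H$ are locally Lipschitz,
$$\hat w_k\to\bar w,\qquad\lambda_k(\hat w_k)\to\lambda,\qquad\mu_k(\hat w_k)\to\mu .$$
Condition (4.1) also gives $\max_j\|y_k^{(j)}-\bar y\|\to0$. The parameters satisfy $\sqrt r+\gamma\le2\sqrt r=o(\delta)$ and $N\to\infty$. By Theorem 3.3, a subsequence of $\hat V_k$ converges to some $\hat V\in\partial_Cy(\bar x)$. Passing to the limit in the test (D2) of Step 3 gives (2.6) with $\hat V$. ∎

**Remark 4.1.** The proof of (a) does not use Step 3. It applies to EBSA itself, along any infinite sequence of iterations that pass the tests (4.1), (4.3) and (4.5) of [17]. These are the iterations used in the proof of [17, Theorem 4.5].

In the notation of that paper, EBSA forms its Jacobian estimate from $s'=\kappa/\rho_k$ and $z'=z$, both evaluated at $(x_k,y_{k+1},s_{k+1})$. By [17, Lemma 2.2], we have $s_i'z_i'=r_k$ and $z'+g=\rho_k(s'-s_{k+1})$, and the map $s\mapsto\kappa/\rho_k$ is nonexpansive. Hence
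$$\|s'-s_{k+1}\|\le\|s_{k+1}-s_k\|\le\gamma_k/\rho_k .$$
Since $0<\bar\rho\le\rho_k\le\rho_1$, the triple $(y_{k+1},s',z')$ is an $(r_k,O(\gamma_k))$-point, and the estimate of EBSA is (2.3). The quotient in [17, Theorem 4.5(b)] equals $\rho_k\omega_i/(\rho_k\omega_i-1)^2$ with $\omega_i=s_i'/z_i'$. Its convergence to zero implies the ratio condition in (a). So both conclusions of that theorem extend to Assumptions 2.1 and 2.2 along these iterations.

## 5 Examples

**Example 5.1 (the hypothesis is strictly weaker).** Assumption 2.2 holds whenever $g(x,y)=Ay+b(x)$ with a constant matrix $A$, regardless of dependent rows or nonunique multipliers. For a nonlinear example, take $\bar w=0$ and
$$f=\tfrac12(y_1-x)^2+\tfrac12(y_2+1)^2,\qquad g=(-y_2,\ y_2^2-y_1,\ xy_2-y_1).$$
Here $a_1=(0,-1)$, $a_2=(-1,2y_2)$, $a_3=(-1,x)$ and $\Lambda=\{(1,0,0)\}$. MFCQ holds with $h=(1,1)$, and $Q$ is the identity. Every index set containing $1$ has constant rank, so Assumptions 2.1 and 2.2 hold.

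The set $\{2,3\}$ violates both LICQ and CRCQ. The MPCC-MFCQ of [2] also fails, because $g_2$ and $g_3$ have the same full gradient at the origin.

**Example 5.2 (the conclusion is strictly stronger).** Without upper level constraints, let
$$F=x+8y_1-4y_2,\qquad f=\tfrac12(y_1-x)^2+\tfrac12(y_2-2x)^2,\qquad g=-y .$$
LICQ and SSOSC hold everywhere. We have $y(x)=\max\{x,0\}(1,2)$ and $F(x,y(x))=x$, so there is no Clarke critical point.

Put $\phi(t)=\sqrt{t^2+4}-\sqrt{t^2+1}$. Solving (2.2) gives
$$(2,-1)\,y_r(x)=\sqrt r\,\phi(x/\sqrt r),\qquad F(x,y_r(x))=x+4\sqrt r\,\phi(x/\sqrt r).$$
Since $\phi'(1)=1/\sqrt5-1/\sqrt2<-1/4$ and $\phi$ is bounded, the function $t+4\phi(t)$ has a local minimizer $t^*>1$. Every smoothed problem therefore has the local minimizer $t^*\sqrt r$. These points converge to $0$, which is C-stationary by Theorem 3.1.

The point $0$ is even M-stationary for the KKT reformulation: in the notation of [2, Definition 2.13], take $\omega=(-7,4)$ and $\eta=(1,0)$. Thus neither concept excludes it, whereas Theorem 4.2(b) does.

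This example also shows that the conditions on $N$ and $\delta$ in Theorem 3.3 are needed. Every $V\in\partial_Cy(0)$ satisfies $(2,-1)V=0$. An exact averaged evaluation at $x=\sqrt r-\delta/N$ gives
$$(2,-1)\hat V=\frac1N\sum_{j=1}^N\phi'\Big(1+\frac{(j-1)\delta}{N\sqrt r}\Big).$$
Because $\phi'<0$ on $(0,\infty)$, this is at most $\phi'(1)/N$. So the order $1/N$ is attained, and bounded $N$ does not suffice. If $\delta\le C\sqrt r$, the average is at most $\max_{[1,1+C]}\phi'<0$ for every $N$. Hence $\sqrt r=o(\delta)$ is needed as well.

## 6 Conclusions

Under MFCQ and SSOSC, barrier smoothing preserves C-stationarity for all smooth perturbations of the lower level exactly when the constraint sets containing the support of a multiplier have constant rank. Under the same condition, a deterministic average along one curve is consistent with the Clarke Jacobian. Combining the two smoothings gives accumulation points that are both C-stationary and Clarke critical, which strengthens the theorem of [17] even when LICQ holds.

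The results are asymptotic, and the constant in Theorem 3.3 can be exponential in $m$. They therefore do not conflict with the lower bound for deterministic black-box smoothing in [11]. We do not claim M-stationarity or the absence of descent directions at the limit. Complexity bounds and a numerical study of the averaging step remain for future work.
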